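# Instance-Optimal Batch Query Answering Under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value bound of Li and Miklau limits the accuracy of the matrix mechanism on a workload of linear queries. Its later extensions cover all private mechanisms, but describe only the hardest database of a given size. We prove a version that holds for every mechanism around every database, obtained by restricting the workload to a random sample of the occupied cells. We then give a single polynomial-time mechanism, satisfying pure $\epsilon$-differential privacy, that meets this bound on all databases at once. On a domain of $n$ cells it loses a factor $O(\log^2 n)$ in total squared error, plus a negligible additive term. This factor is optimal, even among $(\epsilon,\delta)$-private mechanisms with $\delta/\epsilon$ polynomially small in $n$. Without the efficiency requirement, we obtain a factor $O(\log^3 n)$ for error measured in an arbitrary norm.

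## 1 Introduction

Differential privacy [1] limits what released statistics reveal about any one record, at the price of error in the answers. For a batch of linear queries, the matrix mechanism [2] reduces this error by measuring a different set of queries, the strategy, and deriving the requested answers from the results.

Li and Miklau [3] showed that no strategy can bring the total squared error below a multiple of $(\sum_i\lambda_i)^2/n$, where the $\lambda_i$ are the singular values of the workload and $n$ is the domain size. Edmonds, Nikolov and Ullman [4] proved that the optimal strategy is essentially optimal among all mechanisms on large databases. Nikolov [5], improving on [6], determined the optimal error on databases of bounded size up to logarithmic factors.

Each of these results concerns the worst database, and a particular database may be much easier. Consider marginals of a table with many correlated attributes. Nearly every record may be unique, so that no occupied cell can be detected privately. Yet the contributions of the records to the answers may lie near a low-dimensional subspace. A strategy designed for that subspace would be very accurate, but the subspace is itself private. We ask how much such structure can help, and what it costs not to know it in advance.

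Sec. 3 gives the lower bound, which we call the *sampled singular value bound*. It also shows that a mechanism serving all databases must sometimes lose a factor $\Omega(\log^2n)$ against one designed for the actual input. Sec. 4 contains the main result: an algorithm that privately learns its strategy and loses only $O(\log^2n)$, for every workload and database. The algorithm is built from Gaussian measurements but satisfies pure differential privacy. As a by-product, we remove the dependence on the database size from the approximation ratio of [5]. Sec. 5 treats arbitrary norms. Proofs are in the appendices.

## 2 Background

This section fixes the data model, recalls the error of the matrix mechanism, and states the problem we solve.

### 2.1 Data model and linear queries

A database is a vector $x\in\mathbb N^n$ of cell counts, with $n\ge2$. A workload is a nonzero $m\times n$ matrix $W$ with columns $w_1,\dots,w_n$, and its answer is $Wx$. We write $W_S$ for the columns indexed by $S$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\omega=\max_i|w_i|$. The orthogonal projection onto a subspace $F$ is $\Pi_F$. Implied constants are absolute unless stated otherwise.

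### 2.2 Privacy definitions

A mechanism $\mathcal K$ is *$(\epsilon,\delta)$-private* if $\Pr[\mathcal K(x)\in E]\le e^\epsilon\Pr[\mathcal K(x')\in E]+\delta$ for all events $E$ whenever $\|x-x'\|_1\le1$. The case $\delta=0$ is *pure* privacy. Iterating the definition gives
$$\Pr[\mathcal K(x)\in E]\le e^{k\epsilon}\big(\Pr[\mathcal K(x')\in E]+\delta/\epsilon\big)\qquad\text{if }\|x-x'\|_1\le k.\tag{1}$$
Throughout, $0<\epsilon\le1$ and $t=\lceil1/\epsilon\rceil$, so that $2t\epsilon\le4$.

### 2.3 Error of the matrix mechanism

The total error of $\mathcal K$ at $x$ is $\mathrm{Error}_{\mathcal K}(W,x)=\mathbb E|\mathcal K(x)-Wx|^2$. Define
$$\gamma(W)=\min\{|B|:\ W=BA,\ \text{all columns of $A$ have norm at most }1\}.$$
The infimum of the matrix mechanism's error over strategies $A$ is $P(\epsilon,\delta)\gamma(W)^2$, where $P(\epsilon,\delta)=2\log(2/\delta)/\epsilon^2$. In this notation, the singular value bound of [3] is
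$$\gamma(W)^2\ \ge\ \mathrm{svdb}(W):=\frac1n\Big(\sum_i\lambda_i\Big)^2 .$$

We use some standard facts [4, 7]. The function $\gamma$ is a norm, it does not increase when columns are removed, and $\omega\le\gamma(W)\le|W|$. It is computed by the semidefinite program
$$\gamma(W)^2=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq w_iw_i^T\text{ for all }i\}.\tag{2}$$

### 2.4 The adaptive strategy design problem

The mechanism that always outputs one fixed answer $Wx$ is private and has no error at $x$. A lower bound at $x$ must therefore involve nearby databases.

**Definition 2.1 (Local optimum).** The *resampling* of $x$ is the random database
$$X_i=x_i-\min(x_i,t)+2t\,\xi_i,$$
where the $\xi_i\in\{0,1\}$ are independent with means $\min(x_i,t)/(2t)$. The *local optimum* is
$$\mathrm{Opt}(W,x)=\inf_{\mathcal K}\ \mathbb E_X\,\mathrm{Error}_{\mathcal K}(W,X),$$
with the infimum over all $(\epsilon,\delta)$-private mechanisms.

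The resampling has mean $x$, occupies no new cells, and changes each count by at most $2t$. The mechanism in the infimum may be designed with full knowledge of $x$.

**Problem 2.1.** Given $W$, find one $(\epsilon,\delta)$-private mechanism $\mathcal M$, with *ratio* $\alpha$ as small as possible, such that
$$\mathrm{Error}_{\mathcal M}(W,x)\le\alpha\big(\mathrm{Opt}(W,x)+n^{-10}\omega^2/\epsilon^2\big)\qquad\text{for all }x .$$

Some additive term is needed, since a purely private mechanism with no error on the empty database always outputs zero. Any fixed exponent could replace 10.

## 3 Theoretical Analysis

In this section we bound the local optimum from below and show that it cannot be attained everywhere without loss.

### 3.1 The sampled singular value bound

**Definition 3.1.** For $\tau\ge1$, let $S$ contain each cell $i$ independently with probability $\min(1,x_i/\tau)$, and set
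$$\Gamma_\tau(W,x)=\mathbb E\,\gamma(W_S)^2 .$$

This quantity is nonincreasing in $\tau$. It is at least $\mathbb E\,\mathrm{svdb}(W_S)$, where $\mathrm{svdb}(W_S)$ is normalized by $|S|$ and is zero for empty $S$.

**Theorem 3.1 (Sampled Singular Value Bound).** *If $\delta\le\epsilon/110$, then for every workload and database,*
$$\mathrm{Opt}(W,x)\ge\frac{t^2}{110}\,\Gamma_t(W,x).$$

When all counts are at least $t$, we have $\Gamma_t=\gamma(W)^2$ and recover the known worst-case bound. The factor $\log(2/\delta)$ in $P(\epsilon,\delta)$ cannot be kept for general mechanisms, because Laplace noise answers the identity workload with error $2n/\epsilon^2$.

The theorem also has a consequence that does not mention resampling. If a mechanism has error at most $g(x)$ for all $x$, and $g$ is concave on $\mathbb R_{\ge0}^n$, then Jensen's inequality gives $g(x)\ge t^2\Gamma_t(W,x)/110$ at every $x$.

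### 3.2 Properties of the bound

The bound has an equivalent deterministic form. For $q\in\mathbb R^n_{\ge0}$ let
$$J(q)=\min_{W=U+V}\Big\{\gamma(U)^2+\sum_iq_i|v_i|^2\Big\}.$$
Here $U$ is the part of the workload served by a strategy. The remainder $V$, with columns $v_i$, is paid for only where there is data.

**Theorem 3.2 (Decomposition).** *If $S$ contains each $i$ independently with probability $q_i$, then*
$$J(q)/27\ \le\ \mathbb E\,\gamma(W_S)^2\ \le\ 2J(q).$$

Thus $\Gamma_\tau$ is, up to a constant, a concave function of $x$ that can be computed by semidefinite programming.

**Example 3.1.** Let the columns of $W$ have unit norm. Suppose that all but $N_0$ of the $N$ records have columns within distance $\theta$ of some $k$-dimensional subspace. Projecting onto that subspace gives
$$\tau^2\Gamma_\tau\le2\tau^2k+2\tau(N\theta^2+N_0).$$
If $W$ also has $\epsilon N$ orthonormal columns elsewhere in the domain, the worst-case error for databases of size $N$ is $\Omega(N/\epsilon)$.

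### 3.3 The cost of adapting

**Theorem 3.3.** *Fix $c\in(0,1]$, let $n$ be large enough, and let $\delta\le\epsilon n^{-c}$. For the identity workload, every $(\epsilon,\delta)$-private mechanism has ratio $\Omega(c^2\log^2n)$.*

The reason is that a cell holding a small multiple of $\log n/\epsilon$ records cannot be located privately, although it is easy to count once its location is known.

## 4 Strategy Selection Algorithm

We now present an algorithm that matches Thm. 3.3 on every workload. It privately finds a decomposition $W=U+V$ comparable to the one in Thm. 3.2, and answers the two parts separately.

### 4.1 Gaussian measurements with pure privacy

For $0\le\delta\le1/2$ set
$$p=n^{-40},\qquad\sigma^2=\frac{48}{\epsilon^2}\log\frac1{\max(p,\delta)},\qquad\nu=\sigma\sqrt{2\log(1/p)},\qquad\kappa=400^{-2},\qquad\tau=\nu/\kappa .$$

A *measurement* is specified by vectors $a_1,\dots,a_n$ in a Euclidean space. It returns $\sum_ix_ia_i+\mathcal N(0,\sigma^2I)$ and *charges* $|a_i|^2$ to cell $i$. The vectors may depend on earlier outcomes.

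**Proposition 4.1.** *Suppose an algorithm accesses $x$ only through a bounded number of measurements, and on every run charges each cell at most 6 in total. If $\delta>p$, it is $(\epsilon,\delta)$-private. If $\delta\le p$, it is $(\epsilon,0)$-private when run on $x+\zeta$, where the $\zeta_i$ are independent, Laplace with scale $2/\epsilon$ with probability $p$, and zero otherwise.*

Measurements are denoised by a linear program. The subroutine $\mathrm{Fit}$ takes vectors $a_i$ and a list of *test vectors*, and makes the measurement, with outcome $o$. It finds $\hat y\ge0$ minimizing $\sum_i\hat y_i|a_i|$ subject to
$$\Big|\Big\langle\sum_i\hat y_ia_i-o/\tau,\ v\Big\rangle\Big|\le\kappa|v|\qquad\text{for every test vector }v .$$
It returns $\sum_i\hat y_ia_i$, or zero if the program is infeasible. Vectors $a_i$ that we do not specify are zero.

### 4.2 The Subspace Selection Algorithm (SSA)

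SSA grows a subspace $F$ in phases. Each phase halves the largest distance from an active column to $F$. Within a phase, every cell starts with a tiny weight, which doubles until the measured second moments account for its column. A cell whose weights add up to 1 is retired, and the unexplained part of its column goes into $V$.

> **Program 4.1. The Subspace Selection Algorithm**
>
> **Input:** a workload $W$ and a database $x$, perturbed as in Prop. 4.1 if $\delta\le p$.
> **Output:** an estimate of $Wx$.
>
> 1. Measure the identity to obtain noisy counts $\tilde x$. Call cell $i$ *heavy* if $\tilde x_i>2\tau$ and *light* otherwise. Make all light cells active. Set $F=\{0\}$, $V=0$, $b_i=0$ for all $i$, and $T=\lceil\log_2n\rceil$.
> 2. While some active cell has $w_i\notin F$, run a phase:
>    - Let $D$ be the largest value of $\operatorname{dist}(w_i,F)$ over active cells, and let $z_i=\Pi_{F^\perp}w_i/D$. Set $\Lambda=0$ and $\mathcal P_0=\{i\text{ active}:|z_i|^2>1/8\}$.
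>    - For $s=0,\dots,T$, with $\eta_s=2^{s-T}$:
>      - Call $\mathrm{Fit}$ with $a_i=\sqrt{\eta_s}\,z_iz_i^T$ for $i\in\mathcal P_s$, using the $a_i$ as test vectors. Let $\hat M_s$ be $\sqrt{\eta_s}$ times the result.
>      - Add $\hat M_s$ to $\Lambda$, and add $\eta_s$ to $b_i$ for each $i\in\mathcal P_s$.
>      - Set $Q_s=(I+\Lambda)^{-1}$ and $\mathcal P_{s+1}=\{i\in\mathcal P_s:z_i^TQ_sz_i>1/8\}$.
>    - Let $G$ be the span of the eigenvectors of $\Lambda$ with eigenvalue at least 1. Replace $F$ by $F\oplus G$.
>    - Retire every active cell with $b_i\ge1$, setting $v_i=\Pi_{F^\perp}w_i$.
> 3. Compute an optimal factorization $BA$ of $U=W-V$. Measure the columns of $A$ and multiply the outcome by $B$.
> 4. For each nonempty class $\mathcal C_l=\{i:2^{l-1}<|v_i|\le2^l\}$, $l\in\mathbb Z$, call $\mathrm{Fit}$ with $a_i=2^{-l}v_i$ for $i\in\mathcal C_l$ and test vectors $v_1,\dots,v_n$. Multiply the result by $2^l\tau$.
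> 5. Add the results of Steps 3 and 4. Return the projection of the sum onto the ball of radius $n\nu\omega$ around $W\tilde x$.

### 4.3 Error and complexity of SSA

There are at most $2n$ phases (App. B.2). SSA therefore uses $O(n\log n)$ linear programs and matrix decompositions, and one semidefinite program, which need only be solved within a constant factor. All have size polynomial in $m$ and $n$. We ignore issues of finite precision.

**Theorem 4.1 (Main Theorem).** *For $0\le\delta\le1/2$, SSA is $(\epsilon,\delta)$-private, and for every workload and every database,*
$$\mathrm{Error}_{\rm SSA}(W,x)=O\big(\tau^2\,\Gamma_\tau(W,x)+n^{-10}\omega^2/\epsilon^2\big),$$
*where $\tau^2=\Theta\big(\epsilon^{-2}\log n\cdot\min\{\log n,\log(1/\delta)\}\big)$.*

The key step is a potential argument. It shows that the total weight placed on the data in a phase is bounded by the dimension of any subspace that nearly contains the data, plus the mass of the outliers. The same total weight bounds both the dimension added to $F$ and the cost of retirements. Since privacy is charged cell by cell, the number of phases does not affect the privacy cost.

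Because $\tau\ge t$, we have $\Gamma_\tau\le\Gamma_t$. Combining Thms. 3.1, 3.3 and 4.1 gives the following.

**Corollary 4.1 (Optimal Ratio).** *Fix $c\in(0,1]$. For large $n$ and all $0\le\delta\le\epsilon n^{-c}$, the least ratio achievable for all workloads on $n$ cells is $\Theta_c(\log^2n)$. It is achieved in polynomial time with pure privacy.*

This range includes the choice $\delta=2/n^2$ considered in [3] whenever $\epsilon\ge2/n$.

### 4.4 Databases of bounded size

If only the worst database of size at most $N$ matters, the decomposition can be chosen in advance and the loss is smaller.

**Corollary 4.2.** *Let $N\ge2t$ and $0\le\delta\le\epsilon/110$. There is a polynomial-time $(\epsilon,\delta)$-private mechanism whose largest error over $\|x\|_1\le N$ is within a factor*
$$O\Big(\sqrt{\log n\cdot\min\{\log n,\log(1/\delta)\}}\Big)$$
*of the least possible.*

For squared error, the factor in [5, Thm. 4.1] is $O\big(\log^2N\sqrt{\log n\log(1/\delta)}\big)$, and it requires $\delta>0$.

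## 5 Other Measures of Error

Adapting to the database does not depend on Euclidean geometry. Let $\|\cdot\|$ be any norm on $\mathbb R^m$, and in this section let $\omega=\max_i\|w_i\|$.

We now also allow resampling at lower rates. For $0\le q_i\le\min(1,x_i/t)$, let $X^q$ be as in Def. 2.1 but with $\mathbb E\xi_i=q_i/2$. Then $\mathbb EX^q\le x$ in every cell. Define
$$\mathrm{Opt}_{\|\cdot\|}(W,x)=\sup_q\ \inf_{\mathcal K}\ \mathbb E\|\mathcal K(X^q)-WX^q\|,$$
with the infimum over $(\epsilon,0)$-private mechanisms.

**Theorem 5.1.** *For every norm and workload there is an $(\epsilon,0)$-private mechanism $\mathcal M$ such that, for every database,*
$$\mathbb E\|\mathcal M(x)-Wx\|=O\big(\log^3n\cdot\mathrm{Opt}_{\|\cdot\|}(W,x)+n^{-10}\omega/\epsilon\big).$$

The proof shows that if any private mechanism is accurate around $x$, then the answer on every part of $x$ has a short approximate description. The mechanism searches over such descriptions, and we do not claim that it is efficient.

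## 6 Related Work

Li and Miklau [8] strengthened the singular value bound by maximizing over subsets of cells. Lower bounds for general mechanisms were developed in [4, 5, 6, 9, 10], where optimality refers to a given workload and its worst database. The closest of these to our work is [5], which also splits the workload into a Gaussian part and a part estimated by regression, but does so independently of the data. For a fixed sample $S$, the proof of Thm. 3.1 is a version of the covariance argument of [4, 7].

Data-dependent strategies such as DAWA [11] work well for range queries. Optimality on individual databases has been studied through local minimax risk [12], inward neighborhoods [13] and subsets [14], with neighborhoods that differ from ours. Private estimation can exploit an unknown subspace given a large spectral gap [15], and can partly exploit an unknown covariance [16], although some dependence on the dimension remains [17]. We know of no earlier work that determines the optimal ratio in Problem 2.1 or obtains a polylogarithmic ratio in every norm.

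Several of our tools are borrowed. $\mathrm{Fit}$ is a weighted Dantzig selector [18], playing the role of the projection step in [6]. Charging privacy cell by cell follows [19], and shrinking the data in phases follows the private preconditioning of [20]. Weight doubling goes back to [21], and the log-determinant potential is standard in online learning [22]. The proof of Thm. 3.2 samples columns as in [23]. Zou [24] also uses Laplace smoothing of the input to obtain pure privacy. Thm. 5.1 combines small synthetic databases [25] with the exponential mechanism [26] and inverse-sensitivity scores [12].

## 7 Conclusion

Applied to a sample of the occupied cells, the error of the best strategy bounds the error of every private mechanism around a given database. One efficient, purely private mechanism meets this bound everywhere up to $O(\log^2n)$, and no smaller order is possible in general.

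We have not determined the optimal ratio for larger $\delta$ or for general norms. Our constants are large, and we have not evaluated SSA experimentally.

## Appendix A. Analysis of the Bound

### A.1 Proof of Theorem 3.1

Generate $X$ in two stages. First draw $S$ as in Def. 3.1 with $\tau=t$. Then let $\xi_i$ be a fair bit for $i\in S$ and zero otherwise. Let $\Sigma_S$ be the second moment matrix of $\mathcal K(X)-WX$ given $S$, which we may assume is finite.

Fix $i\in S$ and all bits other than $\xi_i$. Let $f_0,f_1$ be the densities of the output for $\xi_i=0,1$, with respect to a common measure, and let $E=\{f_0>f_1\}$. By (1) with $k=2t$,
$$1=\int_{E^c}f_0+\int_Ef_0\le\int_{E^c}f_0+e^4\int_Ef_1+\tfrac12\le e^4\int\min(f_0,f_1)+\tfrac12 .$$
Hence $\int\min(f_0,f_1)\ge1/110$.

The two true answers differ by $2tw_i$. For any output and any vector $\theta$, the two squared errors in direction $\theta$ therefore average at least $t^2\langle\theta,w_i\rangle^2$. Integrating, and averaging over the other bits, gives $\Sigma_S\succeq(t^2/110)\,w_iw_i^T$.

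This holds for every $i\in S$, so $\operatorname{tr}\Sigma_S\ge t^2\gamma(W_S)^2/110$ by (2). Averaging over $S$ finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $(U,V)$ attain $J=J(q)$. The upper bound follows from $\gamma(W_S)\le\gamma(U)+|V_S|$.

For the lower bound we use two first-order conditions. Compare $U$ with $U+hH$ and with $(1-h)U$, and let $h\downarrow0$. For every matrix $H$ with columns $H_i$, this gives
$$\sum_iq_i\langle v_i,H_i\rangle\le\gamma(U)\gamma(H),\qquad\sum_iq_i\langle v_i,u_i\rangle\ge\gamma(U)^2 .$$
Taking $H_i=\pm\theta$ in the first inequality, and adding $\sum_iq_i|v_i|^2$ to the second, we obtain
$$\sup_{|\theta|\le1}\sum_iq_i|\langle\theta,v_i\rangle|\le\gamma(U),\qquad\sum_iq_i\langle v_i,w_i\rangle\ge J.\tag{3}$$

Let $Y=\sup_{|\theta|\le1}\sum_{i\in S}|\langle\theta,v_i\rangle|$, and let $s_i$ be independent random signs. By symmetrization [27, Lemma 6.3], the largest deviation of these sums from their means has $L_2$ norm at most twice that of $\sup_\theta\big|\sum_{i\in S}s_i|\langle\theta,v_i\rangle|\big|$. By contraction [27, Thm. 4.12], removing the inner absolute values costs another factor of at most 2. With (3),
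$$(\mathbb EY^2)^{1/2}\le\gamma(U)+4\Big(\mathbb E\Big|\sum_{i\in S}s_iv_i\Big|^2\Big)^{1/2}=\gamma(U)+4\Big(\sum_iq_i|v_i|^2\Big)^{1/2}\le\sqrt{17J}.$$

Let $W_S=BA$ be an optimal factorization and $g$ a standard Gaussian vector. Then
$$\sum_{i\in S}\langle v_i,w_i\rangle\le\sum_{i\in S}|B^Tv_i|=\sqrt{\pi/2}\;\mathbb E_g\sum_{i\in S}|\langle Bg,v_i\rangle|\le\sqrt{\pi/2}\;\gamma(W_S)\,Y .$$
Take expectations over $S$, and apply (3) and Cauchy–Schwarz. We get $J^2\le(\pi/2)\cdot17J\cdot\mathbb E\gamma(W_S)^2$, and $17\pi/2<27$. ∎

### A.3 Proof of Theorem 3.3

We use a packing argument as in [9]. Let $N=\lfloor c\log n/(2\epsilon)\rfloor$ and consider the databases $Ne_i$. Adding Laplace noise to cell $i$ and reporting zero elsewhere shows that $\mathrm{Opt}(I,Ne_i)\le2/\epsilon^2$.

The open balls $E_i$ of radius $N/\sqrt2$ around the points $Ne_i$ are disjoint, so $\Pr[\mathcal M(0)\in E_i]\le1/n$ for some $i$. By (1), for large $n$,
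$$\Pr[\mathcal M(Ne_i)\in E_i]\le n^{c/2}\cdot2n^{-c}\le1/2 .$$
The error at $Ne_i$ is thus at least $N^2/4$, and the ratio is at least $\epsilon^2N^2/12$. ∎

## Appendix B. Analysis of SSA

### B.1 Proof of Proposition 4.1

By padding, we may assume that the number and dimensions of the measurements are fixed.

*The case $\delta>p$.* Let $\ell$ be the log-likelihood ratio of the outcomes for two databases differing by one record in cell $i$. Given the past, a measurement adds to $\ell$ a Gaussian with mean $|a_i|^2/(2\sigma^2)$ and variance $|a_i|^2/\sigma^2$. So if $\chi$ is the charge to cell $i$ so far, then $\exp\big(h\ell-h(h+1)\chi/(2\sigma^2)\big)$ is a martingale.

Take $h=2\log(1/\delta)/\epsilon\ge1$. Since $\chi\le6$, Markov's inequality gives $\Pr[\ell>\epsilon]\le\exp(6h^2/\sigma^2-h\epsilon)\le\delta$. This implies $(\epsilon,\delta)$-privacy.

*The case $\delta\le p$.* Fix the entire sequence of outcomes, which fixes all measurement vectors. Fix also every input coordinate except the $i$th. Let $f(u)$ be the density of the outcomes when that coordinate equals $u\in\mathbb R$.

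The function $f$ is a product of Gaussian densities. It is either constant, in which case there is nothing to prove, or proportional to $e^{-(u-u_0)^2/(2\beta)}$ with
$$\beta\ge\beta_0:=\sigma^2/6=8\log(1/p)/\epsilon^2 .$$
Averaging over $\zeta_i$ replaces $f$ by $g=(1-p)f+p\bar f$, where $\bar f$ is the convolution of $f$ with $\frac\epsilon4e^{-\epsilon|\cdot|/2}$. In particular $|\bar f'|\le\epsilon\bar f/2$. We claim that $|g'|\le\epsilon g$.

Let $r=|f'(u)|/f(u)$. The claim is immediate if $r\le\epsilon$. If $r>\epsilon$, we keep only the shifts toward $u_0$ and get
$$\frac{\bar f(u)}{f(u)}\ge\frac\epsilon4\int_0^\infty e^{rh/2-h^2/(2\beta_0)}\,dh\ge\frac{\epsilon\sqrt{\beta_0}}4\,e^{r^2\beta_0/8}\ge2p^{-r^2/\epsilon^2}.$$
Since $p^{1-r^2/\epsilon^2}\ge r/\epsilon$, it follows that $|f'(u)|\le\epsilon p\bar f(u)/2$. Hence $|g'(u)|\le\epsilon p\bar f(u)\le\epsilon g(u)$.

Therefore $g(u\pm1)\le e^\epsilon g(u)$. This inequality survives averaging over the other $\zeta_j$, which proves pure privacy. ∎

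### B.2 Properties of every run

In each phase, $\Lambda$ is a sum of positive semidefinite matrices with range in $F^\perp$. So $G\perp F$, and $Q_s$ decreases with $s$.

Cells in $\mathcal P_T$ are retired, because $\eta_T=1$. Every other active cell has $z_i^TQ_Tz_i\le1/8$. Since $Q_T\succeq\frac12\Pi_{G^\perp}$, such a cell has $|\Pi_{G^\perp}z_i|\le1/2$. The scales of successive phases therefore satisfy
$$D_{j+1}\le D_j/2.\tag{4}$$
In particular, every phase retires a cell or enlarges $F$. As $F$ lies in the column span of $W$, there are at most $2n$ phases.

An active cell begins a phase with $b_i<1$, and the phase adds less than 2. Step 2 thus charges it at most $b_i<3$ in total. Steps 1, 3 and 4 each charge at most 1. By Prop. 4.1, SSA is private.

### B.3 Accuracy of the measurements

Call a run *good* if the input is unperturbed, $|\tilde x_i-x_i|\le\nu$ for all $i$, and the noise $Z$ of each call to $\mathrm{Fit}$ satisfies $|\langle Z,v\rangle|\le\nu|v|$ for all its test vectors. There are $O(n^3)$ conditions, each fixed before the relevant noise is drawn. So a run is good with probability $1-O(n^3p)$. This event and the decomposition $U+V$ are independent of the noise in Step 3.

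Let $y=x/\tau$. On a good run, heavy cells have $y_i\ge1$ and light cells have $y_i\le3$. Moreover, $y$ is feasible in every call to $\mathrm{Fit}$. For $e=\sum_i(\hat y_i-y_i)a_i$ and every test vector $v$, this gives
$$\sum_i\hat y_i|a_i|\le\sum_iy_i|a_i|,\qquad|\langle e,v\rangle|\le2\kappa|v|.\tag{5}$$
Each $a_i$ is a multiple of a test vector, so
$$|e|^2\le\sum_i|\hat y_i-y_i|\,|\langle e,a_i\rangle|\le4\kappa\sum_iy_i|a_i|.\tag{6}$$

**Lemma 1.** *On a good run, Step 4 estimates $Vx$ with squared error at most $32\nu\sum_ix_i|v_i|^2$.*

*Proof.* The error is $\tau\sum_le_l$, where $e_l=\sum_{i\in\mathcal C_l}(\hat y_i-y_i)v_i$. For $l'\le l$, apply the second part of (5) to class $l'$ and the first part to class $l$:
$$|\langle e_l,e_{l'}\rangle|\le2\kappa\,2^{l'}\sum_{i\in\mathcal C_l}|\hat y_i-y_i||v_i|\le4\kappa\,2^{l'}\sum_{i\in\mathcal C_l}y_i|v_i|\le8\kappa\,2^{l'-l}\sum_{i\in\mathcal C_l}y_i|v_i|^2 .$$
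Summing over all pairs gives $|\sum_le_l|^2\le32\kappa\sum_iy_i|v_i|^2$. Now multiply by $\tau^2$. ∎

### B.4 The weight of a phase

Within a phase, let $\mu_s=\eta_s\sum_{i\in\mathcal P_s}y_i$. The *weight* of the phase is $\mu=\sum_{s=0}^T\mu_s$. Fix $\theta=1/\sqrt{128}$.

**Lemma 2.** *On a good run, $\dim G\le\mu$. Suppose further that $E$ is a subspace of dimension $k$, and that $\operatorname{dist}(z_i,E)\le\theta$ for all active cells outside a set $\mathcal O$. Then, with $y(\mathcal O)=\sum_{i\in\mathcal O}y_i$,*
$$\mu\le200\,\big(k+y(\mathcal O)\big).$$

*Proof.* Let $M_s=\eta_s\sum_{i\in\mathcal P_s}y_iz_iz_i^T$. The trace of $z_iz_i^T$ equals its Frobenius norm, so (5) gives $\operatorname{tr}\hat M_s\le\operatorname{tr}M_s\le\mu_s$. Hence $\dim G\le\operatorname{tr}\Lambda\le\mu$.

By (6), $|\hat M_s-M_s|^2\le4\kappa\sqrt{\eta_s}\,\mu_s$. Since $\sum_s\sqrt{\eta_s}\le4$, Cauchy–Schwarz gives
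$$\sum_s|\hat M_s-M_s|\le4\sqrt{\kappa\mu}.\tag{7}$$

Set $Q_*=\theta^2\Pi_E+\Pi_{E^\perp}$, and let $\Lambda$ have its final value. Then
$$\sum_s\langle Q_s,\hat M_s\rangle\le\log\det(I+\Lambda)\le k\log128+\langle Q_*,\Lambda\rangle.\tag{8}$$
The first inequality is concavity of $\log\det$, applied to each update. The second is $\log\det Y\le\operatorname{tr}(Y-I)$ for $Y=Q_*^{1/2}(I+\Lambda)Q_*^{1/2}$.

We have $|I-Q_s|^2\le\operatorname{tr}\Lambda\le\mu$ and $|I-Q_*|^2\le k$. Combining these with (7) and (8), and using $\sqrt\kappa=1/400$,
$$\sum_s\langle Q_s-Q_*,M_s\rangle\le5k+4\sqrt{\kappa\mu}\,\big(\sqrt\mu+\sqrt k\big)\le6k+\mu/64.\tag{9}$$

Next we bound the left side from below. Cells in $\mathcal P_{s+1}$ have $z_i^TQ_sz_i>1/8$, and $\eta_{s+1}=2\eta_s$. So $\langle Q_s,M_s\rangle\ge\mu_{s+1}/16$ for $s<T$. Also, $z_i^TQ_*z_i$ is at most $2\theta^2=1/64$ outside $\mathcal O$ and at most 1 on $\mathcal O$. Therefore
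$$\sum_s\langle Q_s-Q_*,M_s\rangle\ge\frac{\mu-\mu_0}{16}-\frac\mu{64}-2y(\mathcal O).$$
Together with (9), this gives $\mu\le192k+64y(\mathcal O)+2\mu_0$.

If $k\ge1$, then $\mu_0\le3n\eta_0\le3k$. If $k=0$, then $\mathcal P_0\subseteq\mathcal O$ and $\mu_0\le y(\mathcal O)$. The lemma follows in both cases. ∎

### B.5 Proof of Theorem 4.1

Privacy was shown in App. B.2. Consider a good run. Let $q_i=\min(1,y_i)$, $J=J(q)$ and $\Gamma=\Gamma_\tau(W,x)$, so that $J\le27\Gamma$. Write $\mu^{(j)}$ and $G_j$ for the weight and the new subspace of phase $j$.

*Total weight.* Let $U^*+V^*$ attain $J$, with optimal factorization $U^*=B^*A^*$. For phase $j$, let $E_j$ be spanned by the left singular vectors of $B^*$ with singular value above $\theta D_j/2$. Let $\mathcal O_j$ be the set of light cells with $|v_i^*|>\theta D_j/2$.

Every other light cell has $\operatorname{dist}(w_i,E_j)\le\theta D_j$. Lemma 2 with $E=\Pi_{F^\perp}E_j$ gives
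$$\mu^{(j)}\le200\,\big(\dim E_j+y(\mathcal O_j)\big).$$
By (4), for any $a>0$ the sum of $D_j^2$ over the phases with $\theta D_j/2<a$ is $O(a^2)$. Apply this to each singular value of $B^*$ and to each $|v_i^*|$. Since $y_i\le3q_i$ on light cells,
$$\sum_j\mu^{(j)}D_j^2=O\Big(|B^*|^2+\sum_iq_i|v_i^*|^2\Big)=O(\Gamma).\tag{10}$$

*The part $V$.* Let $b_{ij}$ be the increase of $b_i$ in phase $j$, so that $\mu^{(j)}=\sum_iy_ib_{ij}$. A retired cell has $\sum_jb_{ij}\ge1$, and $|v_i|\le D_j$ for every phase in which it was active. Hence
$$\sum_iy_i|v_i|^2\le\sum_{i,j}y_ib_{ij}D_j^2=O(\Gamma).$$
By Lemma 1, Step 4 has squared error $O(\tau^2\Gamma)$.

*The part $U$.* For a light cell, $u_i$ is the sum of $\Pi_{G_j}w_i$ over the phases in which the cell was active, and each term has norm at most $D_j$. A matrix whose columns have norm at most $D$ and lie in a $d$-dimensional subspace has $\gamma\le D\sqrt d$. With $d_j=\dim G_j$, it follows that
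$$\gamma(U_{\rm light})\le\sum_jD_j\sqrt{d_j}.$$
By Lemma 2 and (10), $\sum_jd_jD_j^2=O(\Gamma)$.

If some $d_j$ is nonzero, let $j_0$ be the first such index. By Cauchy–Schwarz, the $T$ terms starting at $j_0$ sum to $O(\sqrt{T\Gamma})$. By (4) and $d_j\le n$, the later terms sum to at most $2D_{j_0}=O(\sqrt\Gamma)$.

Heavy cells have $q_i=1$ and so belong to every sample. Thus $\gamma(W_{\rm heavy})^2\le\Gamma$, and $\gamma(U)^2=O(\Gamma\log n)$. Step 3 has expected squared error $\sigma^2\gamma(U)^2=O(\tau^2\Gamma)$.

*The final projection.* On a good run, $Wx$ lies in the ball of Step 5, so projecting does not increase the error. On any run, the error has norm at most $n\nu\omega+\omega\|\tilde x-x\|_1$, whose fourth moment is $O((n\nu\omega)^4)$. By Cauchy–Schwarz, runs that are not good contribute
$$O\big(n^2\nu^2\omega^2\sqrt{n^3p}\big)=O\big(n^{-10}\omega^2/\epsilon^2\big).\qquad∎$$

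### B.6 Proof of Corollary 4.2

Let $R=\lfloor N/(2t)\rfloor$ and $h=\max_{|S|\le R}\gamma(W_S)^2\ge\omega^2$. If $|S|\le R$, the resampling of $t\mathbf 1_S$ has size at most $N$. By Thm. 3.1, the optimal worst-case error is at least $t^2h/110$.

Choose $W=U+V$ to minimize $\gamma(U)^2+R\max_i|v_i|^2$, which is a semidefinite program. By the minimax theorem, its value is the maximum of $J(q)$ over $q\ge0$ with $\sum_iq_i\le R$.

For such a $q$, moving the columns with $q_i>1$ entirely into $U$ shows that $J(q)\le2J(\min(q,1))$. By Thm. 3.2, this is at most $54\,\mathbb E\gamma(W_S)^2$ for a random set with $\mathbb E|S|\le R$. Splitting $S$ into groups of size at most $R$ and adding the matrices in (2) gives $\gamma(W_S)^2\le(1+|S|/R)h$. So the value of the program is at most $108h$.

Run SSA with this decomposition in place of Step 2. By Lemma 1 and the last part of App. B.5, the error is
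$$O\big(\sigma^2h+\nu Nh/R+\omega^2/\epsilon^2\big)=O(\nu th).$$
This is within a factor $O(\nu/t)$ of the lower bound, as claimed. ∎

## Appendix C. Arbitrary Norms

In this appendix, distances between answers are measured in $\|\cdot\|$, and $\rho=\mathrm{Opt}_{\|\cdot\|}(W,x)/t$.

### C.1 Private accuracy implies sparse approximation

**Lemma 3.** *If $0\le q_i\le\min(1,x_i/t)$ for all $i$, there is a vector $a\in[-113,113]^n$ with at most $2\sum_iq_i$ nonzero entries such that $\|Wq-Wa\|\le224\rho$.*

*Proof.* Draw $S$ with independent inclusion probabilities $q_i$, and draw random signs $s_i$. Generate $X^q$ by setting $\xi_i=1$ exactly when $i\in S$ and $s_i=1$. Given $S$, the answer $WX^q$ is a constant plus $t\sum_{i\in S}s_iw_i$.

Let $\mathcal K$ be $(\epsilon,0)$-private, and let $\bar s_i$ be the mean of $s_i$ given $S$ and the output. By (1), the conditional odds of $s_i$ lie in $[e^{-4},e^4]$, so $|\bar s_i|\le c:=\tanh2$. By Jensen's inequality and the triangle inequality, the conditional mean of $WX^q$ has at most twice the expected error of $\mathcal K$.

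Write $\alpha_i=\langle\theta,w_i\rangle$, with $\theta$ ranging over the dual unit ball. Then $\|\sum_{i\in S}(s_i-\bar s_i)w_i\|\ge\sup_\theta\sum_{i\in S}(s_i\alpha_i-c|\alpha_i|)$. Taking the infimum over $\mathcal K$ gives
$$\mathbb E\sup_\theta\sum_{i\in S}\big(s_i\alpha_i-c|\alpha_i|\big)\le2\rho .$$

Replacing $s_i\alpha_i$ by $s_i|\alpha_i|$ cannot increase the left side. To see this, treat one index at a time, and let $f(\theta)$ collect all other terms. Averaging over $s_i$ gives
$$\tfrac12\sup_{\theta,\theta'}\big[f(\theta)+f(\theta')+|\alpha_i(\theta)-\alpha_i(\theta')|\big]$$
before the replacement. After it, the last term becomes $|\alpha_i(\theta)|-|\alpha_i(\theta')|$, which is no larger.

With $S^-=\{i\in S:s_i=-1\}$, we have shown that
$$\mathbb E\sup_\theta\Big[(1-c)\sum_{i\in S\setminus S^-}|\alpha_i|-2\sum_{i\in S^-}|\alpha_i|\Big]\le2\rho .$$
Given $S^-$, each other cell lies in $S$ with probability at least $q_i/2$. Apply Jensen's inequality, multiply by $2/(1-c)<56$, and use $q_i\le1$ on $S^-$. This gives
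$$\mathbb E\sup_\theta\Big[\langle\theta,Wq\rangle-113\sum_{i\in S^-}|\alpha_i|\Big]\le112\rho .$$

By duality, the supremum is the distance from $Wq$ to $\{Wa:\operatorname{supp}a\subseteq S^-,\ \|a\|_\infty\le113\}$. Since $\mathbb E|S^-|=\sum_iq_i/2$, Markov's inequality provides an outcome where this distance is at most $224\rho$ and $|S^-|\le2\sum_iq_i$. ∎

### C.2 Proof of Theorem 5.1

Let $L=\lceil\log_2n\rceil$ and $\epsilon_0=\epsilon/(21L+2)$. In this proof, set $\tau=2000\log n/\epsilon_0$.

Call $\tau ae_i$ *elementary* if $a$ is a multiple of $n^{-20}$ in $[-113,113]$. Let $\mathcal D(\ell)$ be the set of sums of at most $\ell$ elementary vectors. It is symmetric and has at most $n^{29\ell}$ elements. Define
$$\psi(x)=\sup_{0\le u\le x}\operatorname{dist}\big(Wu,\ W\mathcal D(3\|u\|_1/\tau)\big).$$

Split $u/\tau$ into its integer and fractional parts. Dropping the fractional part gives $\psi(x)\le n\tau\omega$. Approximating it by Lemma 3 and rounding the coefficients gives
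$$\psi(x)\le224\tau\rho+n^{-19}\tau\omega.\tag{11}$$
Since $\mathcal D(3/4)=\{0\}$, considering $u/64$ shows that
$$\|Wu\|\le64\,\psi(x)\qquad\text{if }0\le u\le x\text{ and }\|u\|_1\le16\tau.\tag{12}$$

Let $\mathcal G_D=\{x'\in\mathbb N^n:\psi(x')\le D\}$, and let $m_j=16\cdot2^{L-j}\tau$. The mechanism is as follows.

1. For each $D=2^jn^{-19}\tau\omega$ with $0\le j\le20L$, release the $\ell_1$ distance from $x$ to $\mathcal G_D$ with Laplace noise of scale $1/\epsilon_0$. Select the least $D$ whose result is at most $\tau$, or the largest $D$ if there is none.
2. Release $\tilde x$, obtained by adding Laplace noise of scale $1/\epsilon_0$ to each count. Let $x^0$ be a point of $\mathcal G_D$ nearest to $\tilde x$ in $\ell_1$, and let $y_0=Wx^0$.
3. For $j=0,\dots,L-1$, draw $y_{j+1}$ from $y_j+W\mathcal D(6m_j/\tau)$ with probability proportional to $e^{-\epsilon_0d_j(y)/2}$, where
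$$d_j(y)=\min\big\{\|x-x'\|_1:\ x'\in\mathcal G_D,\ \|Wx'-y\|\le2(j+1)D\big\}.$$

Each $d_j(y)$ is the distance from $x$ to a public set, so it has sensitivity 1. Candidates for which that set is empty are discarded, and $y_j$ itself is never discarded. There are $21L+2$ releases, each $(\epsilon_0,0)$-private [1, 26], so the mechanism is $(\epsilon,0)$-private.

With probability $1-O(n^{-39})$, all Laplace variables have magnitude at most $\tau$, and every draw in Step 3 satisfies
$$d_j(y_{j+1})\le\min_yd_j(y)+\frac{2\log n}{\epsilon_0}\Big(\frac{174\,m_j}\tau+40\Big)\le\min_yd_j(y)+\frac{m_j}4 .$$
Assume this event. Then $D\le2\psi(x)+n^{-19}\tau\omega$, and some $x^\circ\in\mathcal G_D$ has $\|x-x^\circ\|_1\le2\tau$.

We show by induction that there is $x^j\in\mathcal G_D$ with
$$\|x-x^j\|_1\le m_j\qquad\text{and}\qquad\|Wx^j-y_j\|\le2jD.$$
For $j=0$, we have $\|x-x^0\|_1\le2n\tau+2\tau\le m_0$.

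For the inductive step, the positive and negative parts of $x^\circ-x^j$ are dominated by $x^\circ$ and $x^j$ respectively, and their total mass is at most $2m_j$. Both databases lie in $\mathcal G_D$, so $W(x^\circ-x^j)$ is within $2D$ of $W\mathcal D(6m_j/\tau)$. Some candidate is therefore within $2(j+1)D$ of $Wx^\circ$, and it has $d_j\le2\tau$. Hence $d_j(y_{j+1})\le2\tau+m_j/4\le m_{j+1}$, which provides $x^{j+1}$.

Finally, apply (12) to the positive and negative parts of $x-x^L$. With (11) and $\tau/t=O(\log^2n)$,
$$\|y_L-Wx\|\le2LD+64\big(\psi(x)+D\big)=O\big(\log^3n\cdot\mathrm{Opt}_{\|\cdot\|}(W,x)+n^{-10}\omega/\epsilon\big).$$

On the same event, $\|y_L-W\tilde x\|\le CLn\tau\omega$ for an absolute constant $C$, because $\psi(x)\le n\tau\omega$. The mechanism outputs $y_L$ if this inequality holds and $W\tilde x$ otherwise. Its error then has second moment $O((Ln\tau\omega)^2)$. By Cauchy–Schwarz, the complementary event contributes $O(n^{-10}\omega/\epsilon)$ to the expected error. ∎
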